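# The Best Decay Rate of a Long Heat Rod and Piezoelectric Beam Interaction with Hybrid Feedback Controllers of a Given Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a heat-conducting rod of length $l_1$ and diffusivity $\kappa$ joined to a magnetizable piezoelectric beam. The far end of the beam carries a static mechanical feedback and a passive electrical controller with $n$ states, both with positive direct gains. Known Lyapunov estimates give this hybrid design the same decay rate as static feedback. We determine what the $n$ states gain as $l_1\to\infty$, with all other physical parameters fixed. Below a threshold $\sigma_*$ that depends only on the beam, the best decay rate is asymptotic to
$$\frac{\kappa\pi^2}{l_1^2}\coth\Big(\frac{3\log l_1}{2n}\Big),$$
uniformly in $n$. If the ratio of the two wave speeds is irrational, the threshold cannot be exceeded. In particular, the least passive order that achieves a fixed rate $\sigma<\sigma_*$ is asymptotic to $3\sigma l_1^2\log l_1/(2\kappa\pi^2)$. Without passivity, the least order is comparable to $l_1$.

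## 1. Introduction

A standard way to damp a piezoelectric structure is to connect its electrodes to a passive circuit [1]. Such a circuit supplies no energy and cannot destabilize the structure. Its complexity is measured by its order, that is, by the number of its states.

When magnetic effects are retained, a piezoelectric beam carries two families of waves, and one boundary feedback is in general not enough for exponential stability [2]. The tuning of two static feedbacks is studied in [3]. Özer, Khalilullah and Rasaq [4] attached the beam to a heat-conducting rod, in the manner of the heat–wave models of [5], [6]. They proposed a static design and a hybrid design, the latter with a passive electrical controller of the type introduced by Morgül [7]. The same designs are studied in [8], and a variant with fractional damping in [9].

The Lyapunov method of [4] gives the same maximal rate, of order $l_1^{-2}$, for both designs, and the optimization of the hybrid controller is left open there. We ask: *does the dynamic controller make the system decay faster, and how much does each of its states contribute?*

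### A. System of PDEs under Consideration

For positive constants $\rho,\mu,\alpha_1,\beta,\gamma,\kappa$, let
$$M=\begin{bmatrix}\rho&0\\0&\mu\end{bmatrix},\qquad A=\begin{bmatrix}\alpha_1+\gamma^2\beta&-\gamma\beta\\-\gamma\beta&\beta\end{bmatrix}.$$
Let $z$ be the heat distribution in the rod, and let $v$ and $p$ be the displacement and the charge of the beam. In terms of $w=(v_t,p_t)^{\rm T}$ and $f=A(v_x,p_x)^{\rm T}$, the model of [4] is
$$\begin{cases}z_t=\kappa z_{xx},&x\in(-l_1,0),\\ Mw_t=f_x,\quad A^{-1}f_t=w_x,&x\in(0,l_2),\\ z(-l_1,t)=w_2(0,t)=0,\\ w_1(0,t)=z(0,t),\quad f_1(0,t)=\kappa z_x(0,t),\\ f(l_2,t)=(g_1(t),g_2(t))^{\rm T}.\end{cases}\tag{1}$$
All physical parameters except $l_1$ are fixed. We write
$$\varepsilon=\kappa\pi^2/l_1^2,\qquad L=\log(1/\varepsilon).$$

### B. Frequency-domain Formulation

Solutions proportional to $e^{\lambda t}$ satisfy
$$f'=\lambda Mw,\qquad w'=\lambda A^{-1}f\tag{2}$$
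on the beam. On the rod, $(\kappa z'(0),z(0))$ is a multiple of $(\varphi,\psi)$, where
$$\theta=\pi\sqrt{\lambda/\varepsilon},\qquad\varphi=\cosh\theta,\qquad\psi=\frac{l_1}{\kappa}\frac{\sinh\theta}{\theta}.$$
The impedance of the rod is
$$Z=\frac\varphi\psi=\sqrt{\kappa\lambda}\coth\theta=\frac{\kappa}{l_1}\Big(1+2\sum_{j\ge1}\frac{\lambda}{\lambda+\varepsilon j^2}\Big).\tag{3}$$
Define
$$S=(M^{-1/2}AM^{-1/2})^{1/2},\qquad T=l_2S^{-1},\qquad J=l_2A^{-1}.$$
These matrices are not diagonal. The eigenvalues $c_1<c_2$ of $S$ are the wave speeds, and the eigenvalues $\tau_j=l_2/c_j$ of $T$ are the travel times.

### C. Static and Hybrid Feedback Control Design

A *controller of order $n\ge0$* is a feedback
$$g_1=-\xi w_1(l_2,t),\quad g_2=-dw_2(l_2,t)-\mathbf c^{\rm T}\mathbf q,\quad\mathbf q_t=\mathbf A\mathbf q+\mathbf b\,w_2(l_2,t),\tag{4}$$
with $\xi,d>0$, $\mathbf A\in\mathbb R^{n\times n}$ and $\mathbf b,\mathbf c\in\mathbb R^n$. It is *static* if $n=0$. Its transfer function is
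$$H(\lambda)=d+\mathbf c^{\rm T}(\lambda-\mathbf A)^{-1}\mathbf b=\frac{h_1(\lambda)}{h_0(\lambda)},\qquad h_0=\det(\lambda-\mathbf A).$$
We call it *passive* if it satisfies the assumptions of [4]: $\mathbf A$ is Hurwitz, the realization is minimal, and $\operatorname{Re}H(i\omega)>0$ for all real $\omega$.

The energy
$$E=\frac12\int_{-l_1}^0|z|^2dx+\frac12\int_0^{l_2}\big(Mw\cdot\bar w+A^{-1}f\cdot\bar f\big)dx+\frac12|\mathbf q|^2$$
defines the norm of the state space. The *decay rate* of a controller is the supremum of those $\sigma$ for which there is a $C$ such that $E(t)\le Ce^{-2\sigma t}E(0)$ for all solutions.

Consider the two solutions of (2) with $(w,f)(0)=(\psi e_1,\varphi e_1)$ and $(w,f)(0)=(0,e_2)$. For the $j$-th of them, let $X_j,V_j,U_j$ be the values of $f_1+\xi w_1$, $f_2$, $w_2$ at $l_2$. Put
$$a=X_1V_2-X_2V_1,\qquad b=X_1U_2-X_2U_1,\qquad\chi=h_0a+h_1b.\tag{5}$$
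Each of $a,b$ is a linear combination of $\varphi,\psi,\xi\varphi,\xi\psi$. We call the eight coefficients the *beam coefficients*. They are real entire functions, bounded in vertical strips, and independent of the rod and the controller.

**Lemma 1.** *The beam coefficients are positive on $(0,\infty)$. The system (1), (4) defines a $C_0$-semigroup, and the spectrum of its generator is the zero set of $\chi$.*

*Proof.* Replace $f_1+\xi w_1$ by $\xi_0f_1+\xi w_1$. Regard $(\varphi,\psi)$, $(\xi_0,\xi)$, $(h_0,h_1)$ as independent nonzero pairs of nonnegative numbers. If the determinant $\chi$ vanished for some $\lambda>0$, a nonzero real solution of (2) would satisfy
$$\lambda\int_0^{l_2}(Mw\cdot w+A^{-1}f\cdot f)\,dx=[f\cdot w]_0^{l_2}\le0,$$
which is impossible. So $\chi$ has constant sign on this connected set of parameters. When all three pairs are $(1,0)$, it tends to $1$ as $\lambda\to0$. Taking each pair to be $(1,0)$ or $(0,1)$ gives the first claim.

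An eigenfunction consists of a combination of the two solutions above and a vector $\mathbf q$. The conditions (4) form a linear system of size $n+2$, whose determinant is $\chi$ by the Schur complement formula. Where $\chi\neq0$, variation of constants gives a bounded resolvent, and $\chi(\lambda)>0$ for large $\lambda>0$. Finally, since $d>0$, integration by parts gives $dE/dt\le C|\mathbf q|^2$. The Lumer–Phillips theorem therefore applies to a shift of the operator. ∎

Let $\sigma_*$ be the supremum of those $\sigma>0$ for which some $\xi,d>0$ satisfy the matrix inequalities
$$S\tanh(\sigma T)<K<S\coth(\sigma T),\qquad K=\operatorname{diag}(\xi/\rho,\,d/\mu).\tag{6}$$
Any given gains satisfy (6) for small $\sigma$, and (6) persists when $\sigma$ decreases. As $\sigma\to\infty$, both bounds tend to the non-diagonal matrix $S$. Hence $0<\sigma_*<\infty$, and $\sigma_*$ does not depend on the rod.

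### D. Our Contribution

Let $\Sigma_n(l_1)$ be the supremum of the decay rates of all passive controllers of order at most $n$, with all of $\xi,d,\mathbf A,\mathbf b,\mathbf c$ free. Theorem 12 states that, as $l_1\to\infty$ and uniformly in $n\ge0$,
$$\min\{\Sigma_n(l_1),\sigma_*\}=(1+o(1))\min\Big\{\frac{\kappa\pi^2}{l_1^2}\coth\frac{3\log l_1}{2n},\ \sigma_*\Big\},\tag{7}$$
where $\coth\infty=1$. If $c_1/c_2$ is irrational, the left side is $\Sigma_n(l_1)$ itself.

Thus $o(\log l_1)$ states gain asymptotically nothing over static feedback. Doubling the static rate takes asymptotically $3\log l_1/\log3$ states. With enough states, the thermal time scale disappears from the rate altogether. Theorem 13 compares the order needed for this with the order needed without passivity.

We know of no earlier sharp relation between order and rate for a heat–wave interaction. Lhachemi, Prieur and Trélat [10] obtain arbitrary rates for a wave–heat cascade with a finite-dimensional controller, which uses a temperature measurement and is not required to be passive.

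Our upper bound on the rate comes from a near pole–zero cancellation. That such cancellations can force stable compensators to have high order goes back to Smith and Sondergeld [11]. Our construction uses the Youla parametrization [12] and rational analogues of posicast filters [13]. The argument for the threshold is a classical one for exponential polynomials [14].

Below, $C,c$ denote positive constants independent of $l_1$, unless stated otherwise.

## 2. Decay Rate with Static Feedback Controllers

Put $\hat K=S^{-1/2}KS^{-1/2}$ and $\mathcal R=2(I+\hat K)^{-1}-I$. Inversion reverses the order of positive matrices, so (6) is equivalent to $-e^{-2\sigma T}<\mathcal R<e^{-2\sigma T}$, that is, to
$$\|e^{\sigma T}\mathcal Re^{\sigma T}\|<1.\tag{8}$$
Solving (2) with $w(0)=0$ shows that the coefficient of $\varphi$ in $a+db$ is
$$\begin{aligned}\Delta&=\det(\cosh\lambda T+KS^{-1}\sinh\lambda T)\\&=\det\big(\tfrac12(I+\hat K)\big)\,e^{\lambda(\tau_1+\tau_2)}\det(I+\mathcal Re^{-2\lambda T}).\end{aligned}\tag{9}$$

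In this section, fix $\sigma_1>0$ and gains $\xi,d$ satisfying (6) at $\sigma_1$. Let $\mathbb H=\{\operatorname{Re}\lambda\ge-\sigma_1\}$.

**Lemma 2.** *For $\lambda\in\mathbb H$ and $v_0,u\in\mathbb C$, the system (2) has a unique solution with*
$$w(0)=v_0e_1,\qquad f(l_2)=-\operatorname{diag}(\xi,d)\,w(l_2)+ue_2.$$
*It satisfies*
$$-f_1(0)=Z_0v_0-\Theta u,\qquad w_2(l_2)=\Theta v_0+Yu,\tag{10}$$
*where $Z_0,\Theta,Y$ are holomorphic and bounded on a slightly larger half-plane, and real for real $\lambda$. Moreover:*

1. *$\operatorname{Re}Z_0\ge c$ and $|Y|+|\Theta|\le C|\lambda|$ on that half-plane, and $Y'(0)=J_{22}$.*
2. *$|\Theta(\lambda)|\ge c|\lambda|$ for $\lambda\in[-\sigma_1,0]$.*
3. *$\Delta$ has no zeros in $\mathbb H$, and*
$$a+db=\Delta\,(\varphi+\psi Z_0),\qquad P:=\frac{b}{a+db}=Y+\frac{\Theta^2}{Z+Z_0}.\tag{11}$$

*Proof.* The Riemann invariants $r^\pm=S^{1/2}M^{1/2}w\mp S^{-1/2}M^{-1/2}f$ satisfy $S(r^\pm)'=\mp\lambda r^\pm$. The condition at $l_2$ reads $r^-(l_2)=\mathcal Rr^+(l_2)+u\mathbf e$ for a constant vector $\mathbf e$. Hence
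$$r^-(0)=e^{-\lambda T}\mathcal Re^{-\lambda T}r^+(0)+ue^{-\lambda T}\mathbf e,\qquad r^+(0)+r^-(0)=2v_0S^{1/2}M^{1/2}e_1.$$
By (8), $\|e^{-\lambda T}\mathcal Re^{-\lambda T}\|\le1-c$ on a half-plane slightly larger than $\mathbb H$. This gives unique solvability, boundedness and $\Delta\ne0$. For $u=0$ it also gives
$$4|v_0|^2\operatorname{Re}Z_0=|r^+(0)|^2-|r^-(0)|^2\ge c|v_0|^2.$$

For any two solutions of (2), the expression $w\cdot\hat f-f\cdot\hat w$ is constant in $x$. Applying this to the data $(v_0,u)=(1,0)$ and $(0,1)$ shows that the same $\Theta$ occurs twice in (10).

At $\lambda=0$ the solution is $w=v_0e_1$, $f=-\xi v_0e_1+ue_2$. Therefore
$$w_2(l_2)=\lambda(-\xi J_{21}v_0+J_{22}u)+O(\lambda^2).$$
This completes the proof of 1 and shows that $\Theta'(0)\neq0$.

For 2, it remains to exclude $\Theta(-\sigma)=0$ with $0<\sigma\le\sigma_1$. In that case the solution with data $(1,0)$ has $w_2(l_2)=f_2(l_2)=0$. Integrating from $l_2$, we find that $M^{1/2}w(0)$ is a nonzero multiple of
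$$(\cosh\sigma T-K_{11}S^{-1}\sinh\sigma T)\,e_1.$$
Since $w_2(0)=0$ and $e_1$ is not an eigenvector of $S$, the two eigenvalues of this matrix coincide. But (6) gives $K_{11}>c_1\tanh\sigma\tau_1$, because $t\mapsto t\tanh(\sigma l_2/t)$ is increasing. So the first eigenvalue minus the second is less than
$$\cosh\sigma\tau_1-\cosh\sigma\tau_2-\tanh\sigma\tau_1\,(\sinh\sigma\tau_1-\sinh\sigma\tau_2)=\frac{1-\cosh\sigma(\tau_1-\tau_2)}{\cosh\sigma\tau_1}<0,$$
a contradiction.

For 3, note that $a+db$ is linear in $(\varphi,\psi)$ and vanishes when this pair is replaced by $(-Z_0,1)$. This gives the first identity. Next take $X_1$ times the second solution used in (5), minus $X_2$ times the first. It has $u=a+db$, $w_2(l_2)=b$ and $f_1(0)=Zv_0$, so (10) gives the second identity. ∎

**Lemma 3.** *Let $0<\sigma\le\sigma_1$. If a controller has the gains $\xi,d$ fixed above and $\chi\ne0$ on $\operatorname{Re}\lambda\ge-\sigma$, its decay rate is at least $\sigma$.*

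*Proof.* Here constants may depend on $l_1$ and on the controller. By the Gearhart–Prüss theorem [15], it suffices to bound the resolvent on $\operatorname{Re}\lambda\ge-\sigma$. By Lemma 1, only large $|\lambda|$ in a strip $-\sigma\le\operatorname{Re}\lambda\le C$ need be considered.

Take a right-hand side of norm one, and put $v_0=z(0)$ and $u=-\mathbf c^{\rm T}\mathbf q$. Then
$$z=v_0\frac{\sinh(\sqrt{\lambda/\kappa}\,(x+l_1))}{\sinh\theta}+z_D,$$
where $z_D$ solves the Dirichlet problem and $\|z_D\|_{H^2}\le C$. Thus $\|z\|\le C(1+|v_0|)$ and $f_1(0)=Zv_0+O(1)$. Variation of constants for $r^\pm$ gives (10) with errors $O(1)$, together with $\|(w,f)\|\le C(1+|v_0|+|u|)$. Consequently
$$|Z+Z_0||v_0|\le C(1+|u|),\qquad|\lambda|(|u|+|\mathbf q|)\le C(1+|v_0|+|u|).$$
Since $|Z|\to\infty$ in the strip, $v_0$, $u$ and $\mathbf q$ are bounded, and so is the solution. ∎

Let $\mathbb D=\{|\lambda+2\varepsilon|<\varepsilon/2\}$. The next lemma is stated so that it also covers the hybrid design.

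**Lemma 4.** *Let $\mathcal O$ be $\mathbb H$ or $\mathbb H\setminus\mathbb D$. Let $Z_1$ be holomorphic near $\mathcal O$ and real for real $\lambda$. Suppose that $\operatorname{Re}Z_1\ge c$ and $|Z_1|+|Z_1'|\le C$ on $\mathcal O$, uniformly in $\varepsilon$. Then, for small $\varepsilon$, every zero of $\varphi+\psi Z_1$ in $\mathcal O$ is simple and has the form $-\varepsilon k^2$, where*
$$0<j-k<\min\{\tfrac12,\,Cj\sqrt\varepsilon\}$$
*for an integer $j\ge1$. There is at most one zero for each $j$, and exactly one for $j=1$. At each zero, $0<(Z+Z_1)'\le C\varepsilon^{-3/2}$.*

*Proof.* The zeros are those of $Z+Z_1$. On the part of $\mathbb H$ outside any neighborhood of $[-\sigma_1,0]$, the function $Z$ converges uniformly to $\sqrt{\kappa\lambda}$, whose real part is nonnegative. So the zeros approach this segment uniformly as $\varepsilon\to0$.

By (3), $\operatorname{Im}Z=\Xi\operatorname{Im}\lambda$, and $Z'=\Xi$ on the real axis, where
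$$\Xi(\lambda)=\frac{2\sqrt{\kappa\varepsilon}}\pi\sum_{j\ge1}\frac{\varepsilon j^2}{|\lambda+\varepsilon j^2|^2}.$$
If $\varepsilon\to0$ and $\lambda\to\lambda_0\le0$, Fatou's lemma applied to these Riemann sums gives
$$\liminf\Xi\ge\frac{2\sqrt\kappa}\pi\int_0^\infty\frac{t^2\,dt}{(\lambda_0+t^2)^2}=\infty.$$
On the other hand, $|\operatorname{Im}Z_1|\le C|\operatorname{Im}\lambda|$, since $\lambda$ and $\bar\lambda$ can be joined in $\mathcal O$ by a path of length at most $\pi|\operatorname{Im}\lambda|$. Hence, for small $\varepsilon$, all zeros are real, and $(Z+Z_1)'>0$ on $\mathcal O\cap[-\sigma_1,0]$ away from the poles.

The zeros are negative, because $Z>0$ on $[0,\infty)$. For $\lambda=-\varepsilon k^2$ the equation is
$$\sqrt{\kappa\varepsilon}\,k\cot\pi k=-Z_1.$$
This gives the location of $k$. Monotonicity gives uniqueness for each $j$, and the intermediate value theorem gives existence for $j=1$. Finally, $|\cot\pi k|\le C\varepsilon^{-1/2}$ at a zero, so there
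$$Z'=\frac{\sqrt\kappa}{2\sqrt\varepsilon}\Big(\pi(1+\cot^2\pi k)-\frac{\cot\pi k}k\Big)\le C\varepsilon^{-3/2}.\qquad∎$$

**Theorem 5.** *Every fixed static controller has decay rate at least $(1-C\sqrt\varepsilon)\varepsilon$ for small $\varepsilon$.*

*Proof.* Its gains satisfy (6) at some $\sigma_1>0$, and $\chi=a+db$. Apply (11), Lemma 4 with $Z_1=Z_0$, and Lemma 3. ∎

## 3. Limits on the Decay Rate with Hybrid Feedback Controllers

In this section the gains are arbitrary and $\delta\in(0,\frac14)$ is fixed. In Lemmas 7 and 8, the constants and the required smallness of $\varepsilon$ do not depend on the controller.

**Lemma 6.** *If $c_1/c_2$ is irrational, every controller has decay rate at most $\sigma_*$, for every $l_1$.*

*Proof.* Let $\sigma_0\le\sigma_*$ be the supremum of those $\sigma$ for which the given gains satisfy (6). By (8), the symmetric matrix $e^{\sigma_0T}\mathcal Re^{\sigma_0T}$ has an eigenvalue $\varsigma\in\{1,-1\}$. By Kronecker's theorem there are $\omega_j\to\infty$ with $e^{-2i\omega_jT}\to-\varsigma I$.

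As $\operatorname{Im}\lambda\to\infty$ in a vertical strip, $H\to d$ and $\psi/\varphi\to0$, so $\chi/(h_0\varphi)=\Delta+o(1)$. By (9), the translates by $i\omega_j$ of $e^{-\lambda(\tau_1+\tau_2)}\chi/(h_0\varphi)$ converge locally uniformly to a nonzero multiple of $\det(I-\varsigma\mathcal Re^{-2\lambda T})$. This limit vanishes at $-\sigma_0$ but not identically. By Hurwitz's theorem, $\chi$ has zeros whose real parts tend to $-\sigma_0$. ∎

The next lemma shows that $a$ and $b$ almost share a zero. Its exponent $3/2$ produces the constant in (7).

**Lemma 7.** *For small $\varepsilon$ and every $\xi>0$, there is $x_0\in(0,(1+\delta)\varepsilon)$ with*
$$b(-x_0)=0,\qquad|a(-x_0)|\le C\varepsilon^{3/2}a(x_0).$$

*Proof.* Let $|\lambda|\le2\varepsilon$ and $\xi'=\xi l_1/\kappa$. Then $\varphi=O(1)$, $\psi=O(\varepsilon^{-1/2})$ and $\xi=O(\varepsilon^{1/2}\xi')$. By (2),
$$\begin{aligned}w(l_2)&=(I+O(\lambda^2))w(0)+\lambda(J+O(\lambda^2))f(0),\\ f(l_2)&=\lambda(l_2M+O(\lambda^2))w(0)+(I+O(\lambda^2))f(0).\end{aligned}$$
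It follows that
$$\begin{aligned}X_1&=\cosh\theta+\xi'\frac{\sinh\theta}\theta+O(\varepsilon^{1/2}(1+\xi')),&X_2&=O(\varepsilon^{3/2}(1+\xi')),\\ V_1&=O(\lambda^2),&V_2&=1+O(\lambda^2),\\ U_1&=O(\lambda),&U_2&=J_{22}\lambda(1+O(\lambda^2)).\end{aligned}$$
Hence both $a$ and $b/(J_{22}\lambda)$ equal $X_1+O(\varepsilon^{3/2}(1+\xi'))$.

At $\lambda=0$, both $\cosh\theta$ and $\sinh\theta/\theta$ equal $1$. At $\lambda=-(1+\delta)\varepsilon$, both are negative numbers depending only on $\delta$. So $b/\lambda$ has a zero $-x_0$ in between. There $|a|\le C\varepsilon^{3/2}(1+\xi')$, whereas $a(x_0)\ge(1+\xi')/2$. ∎

**Lemma 8.** *For small $\varepsilon$ and all $n\ge0$,*
$$\min\{\Sigma_n,\sigma_*\}\le(1+\delta)^3\,\varepsilon\coth\frac{3L}{4n}.$$

*Proof.* Take a passive controller of order at most $n$. Let $\sigma=s\varepsilon$ be the smaller of its decay rate and $\sigma_*$. We may assume $s\ge(1+\delta)^2$. The function $\chi$ has no zeros in $\operatorname{Re}\lambda>-\sigma$.

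By the maximum principle, $\operatorname{Re}H>0$ in the closed right half-plane. So $h_0$ and $h_1$ are Hurwitz polynomials with positive leading coefficients, and all their coefficients are nonnegative. Lemmas 1 and 7 give
$$|\chi(-x_0)|\le h_0(x_0)|a(-x_0)|\le C\varepsilon^{3/2}\chi(x_0).\tag{12}$$
We show that such a rapid variation of $\chi$ requires a large $n$.

Let $\Lambda>2$ and $|\lambda|\le2\Lambda\sigma$. Each beam coefficient $g$ satisfies $|g(\lambda)|\le C_\Lambda g(\sigma)$: factor out its possible zero at the origin, and use Lemma 1 and $\sigma\le\sigma_*$. Also $|h_j(\lambda)|\le(2\Lambda)^nh_j(\sigma)$, and the ratios $|\varphi(\lambda)|/\varphi(\sigma)$ and $|\psi(\lambda)|/\psi(\sigma)$ are at most $e^{\pi\sqrt{2\Lambda s}}$. Therefore
$$|\chi(\lambda)|\le\mathcal M:=(2\Lambda)^ne^{C_\Lambda\sqrt s}\chi(\sigma).$$
Put $\Phi=\log(\mathcal M/|\chi|)\ge0$.

Fix $y\in[-x_0,\sigma]$, and let $R=\Lambda\sigma$ and $r=\sigma+y$. In the disc $|\lambda-y|<R$, the function $\Phi$ is the sum of a nonnegative harmonic function $g_0$ and the Green functions $g_\zeta$ of the zeros $\zeta$ of $\chi$. At the center $y$,
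$$|\nabla g_0|\le\frac2Rg_0,\qquad|\nabla g_\zeta|=\frac2R\sinh g_\zeta,\qquad g_\zeta=\log\frac R{|\zeta-y|}\le\log\frac Rr.$$
Since $\sinh t/t$ is increasing and at least $1$, summation gives
$$|\Phi'(y)|\le\frac{\Phi(y)}{r\log(R/r)}\le\frac{\Phi(y)}{(\sigma+y)\log(\Lambda/2)}.\tag{13}$$

We have $2\sigma/(\sigma+y)\le3/\delta$, so Grönwall's inequality yields
$$\Phi(y)\le(3/\delta)^{1/\log(\Lambda/2)}\Phi(\sigma),\qquad\Phi(\sigma)=n\log2\Lambda+C_\Lambda\sqrt s.$$
Insert this in (13), fix $\Lambda$ large in terms of $\delta$, and integrate over $[-x_0,x_0]$. With (12), we obtain
$$\tfrac32L-C\le\big((1+\delta)n+C\sqrt s\big)\log\frac{\sigma+x_0}{\sigma-x_0}\le2(1+\delta)n\operatorname{arcoth}\frac s{1+\delta}+C.$$
For small $\varepsilon$ this forces $n\ge1$ and
$$s\le(1+\delta)\coth\frac{3L}{4n(1+\delta)^2}.$$
The claim follows from the elementary inequalities
$$\coth(ty)\le\coth y\le t\coth(ty)\qquad(t\ge1,\ y>0).\tag{14}$$
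∎

## 4. The Best Decay Rate with Hybrid Feedback Controllers

Fix $\sigma_1\in(0,\sigma_*)$ and gains $\xi,d$ as in Section 2. The controller will have the form
$$H=d+H_0+H_1,\qquad H_0=\frac{\eta}{\lambda+2\varepsilon}.$$
The term $H_0$ provides a large passivity margin at the thermal frequencies. The term $H_1$ removes the slow eigenvalues while staying within this margin.

The loop closed with $d+H_0$ alone has the characteristic function and transfer function
$$D=(\lambda+2\varepsilon)(a+db)+\eta b,\qquad G=\frac{(\lambda+2\varepsilon)b}{D}=\frac P{1+H_0P}.$$

**Lemma 9.** *Fix $\eta>0$ small enough. For small $\varepsilon$, the zeros of $D$ in $\mathbb H$ are simple and have the form $\lambda_j=-\varepsilon k_j^2$, where*
$$1-C\sqrt\varepsilon\le k_1<1,\qquad k_{j+1}-k_j\ge\tfrac14.$$
*The residue $\varrho_j$ of $G$ at $\lambda_j$ satisfies $|\varrho_j|\ge c\varepsilon^{7/2}$. Moreover,*
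$$|G(\lambda)|\le C\min\{1,|\lambda|\}\qquad\text{for }\lambda\in\mathbb H,\ \operatorname{Re}\lambda\ge-|\lambda|/2.\tag{15}$$

*Proof.* Put $W=1+H_0Y$ and $Z_1=Z_0+H_0\Theta^2/W$. By (11),
$$D=\Delta\,(\lambda+2\varepsilon)\,W\,(\varphi+\psi Z_1),\qquad G=\frac YW+\frac{(\Theta/W)^2}{Z+Z_1}.\tag{16}$$
For $|\lambda+2\varepsilon|\ge\varepsilon/4$, Lemma 2 gives $|H_0Y|\le C\eta$ and $|H_0\Theta^2|\le C\eta\min\{1,|\lambda|\}$. For small $\eta$, we thus have $|W-1|\le\frac12$, $\operatorname{Re}Z_1\ge c$ and $|Z_1|\le C$ there. Cauchy's estimate on discs of radius $c\min\{1,|\lambda|+\varepsilon\}$ bounds $Z_1'$ on $\mathbb H\setminus\mathbb D$.

Lemma 4 now describes the zeros of $D$ outside $\mathbb D$. By part 2 of Lemma 2, the residues at these zeros have modulus at least $c\varepsilon^2\cdot\varepsilon^{3/2}$.

On $|\lambda+2\varepsilon|\le3\varepsilon/4$ we have $Z=O(\sqrt\varepsilon)$. Hence $a+db\neq0$ and $P=J_{22}\lambda+O(\varepsilon^2)$ there. Take $\eta J_{22}\le1/10$. By Rouché's theorem, $D=(a+db)(\lambda+2\varepsilon+\eta P)$ has exactly one zero in $\mathbb D$. It is real, with $k^2=2/(1+\eta J_{22})+O(\varepsilon)$, so $1.3<k<1.5$. Its residue is $-\eta P^2/(1+\eta P')$, which has modulus at least $c\varepsilon^2$. The separation of the $k_j$ follows.

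Finally, write $\theta=\theta_1+i\theta_2$. Then $\operatorname{Re}Z$ has the sign of
$$\theta_1\sinh2\theta_1+\theta_2\sin2\theta_2\ge2\theta_1^2-2\theta_2^2/\pi.$$
If $\operatorname{Re}\lambda\ge-|\lambda|/2$, then $\theta_2^2\le3\theta_1^2$, so $\operatorname{Re}Z\ge0$. Now (15) follows from (16). ∎

Fix this $\eta$ and some $\delta\in(0,\frac14)$. Let
$$1+\delta\le s\le\sigma_1/\varepsilon,\qquad\sigma'=s\varepsilon,\qquad\sigma=\sigma'/(1+\delta).$$
All estimates below are uniform in $s$. Let $\lambda_1,\dots,\lambda_\nu$ be the zeros of $D$ in $\operatorname{Re}\lambda\ge-\sigma$. Since $k_j\ge j/4$, we have $1\le\nu\le4\sqrt s$. On this half-plane,
$$B(\lambda):=\frac{\sigma'-\lambda}{\sigma'+\lambda}\quad\text{satisfies}\quad|B|\le\frac3\delta,\qquad\Big|\frac{\lambda}{\lambda+\sigma'}\Big|=\frac{|1-B|}2\le\frac2\delta.\tag{17}$$

The next lemma turns a solution of an interpolation problem into a finite-dimensional controller.

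**Lemma 10.** *For each $\Lambda\ge2$ there is $C_\Lambda$ with the following property. Let $m\ge2$ be an integer, and let $Q_0$ be a real rational function with*
$$|Q_0|\le\tfrac14e^{-C_\Lambda\sqrt s}(\delta\Lambda/2)^m\quad\text{on }\operatorname{Re}\lambda\ge-\sigma.\tag{18}$$
*Suppose that $Q=(1+\lambda/\sigma')^{-m}Q_0$ satisfies*
$$Q(\lambda_j)=0,\qquad Q'(\lambda_j)=1/\varrho_j\qquad(1\le j\le\nu).\tag{19}$$
*Then there is a minimally realized controller $H=d+H_0+H_1$ of order at most $\deg Q_0+2m+C_\Lambda\sqrt s$ and decay rate at least $\sigma$. If $|GQ|\le\frac14$ on $\operatorname{Re}\lambda\ge0$, then $|H_1|\le2|Q|$ there.*

*Proof.* We first approximate $G$ by a rational function. The beam coefficients of $b$ vanish at $0$, so
$$|D|+|(\lambda+2\varepsilon)b|\le\varepsilon l_1e^{C_\Lambda\sqrt s}\quad\text{for }|\lambda|\le12\Lambda\sigma',$$
while $D(0)=2\varepsilon(1+\xi l_1/\kappa)$. By Jensen's formula, $D$ has at most $C_\Lambda\sqrt s$ zeros in $|\lambda|\le2\Lambda\sigma'$.

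We use the following consequence of the minimum modulus theorem [16, Ch. I, Theorem 11]. If $g$ is holomorphic with $|g|\le\mathcal M$ on $|\lambda|\le12r$, and $g(0)=1$, then $|g|\ge\mathcal M^{-C_0}$ on some circle $|\lambda|=R\in[r,2r]$, where $C_0$ is absolute. Applied to $D/D(0)$, it gives $R\in[\Lambda\sigma',2\Lambda\sigma']$ with $|G|\le e^{C_\Lambda\sqrt s}$ on $|\lambda|=R$.

Let $\Omega=\{|\lambda|<R\}\cup\{\operatorname{Re}\lambda>-\sigma'\}$. By (15), $|G|\le C$ on the part of $\overline\Omega$ with $|\lambda|>R$. Define $\tilde G$ as $\lambda^m$ times the sum of the principal parts of $G/\lambda^m$ in $\Omega$. This is a real rational function of degree at most $m+C_\Lambda\sqrt s$, and it is $O(|\lambda|^{m-1})$ at infinity. By the residue theorem,
$$G(\lambda)-\tilde G(\lambda)=\frac{\lambda^m}{2\pi i}\int_{\partial\Omega}\frac{G(\zeta)\,d\zeta}{\zeta^m(\zeta-\lambda)}\qquad(\lambda\in\Omega).$$
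For $\operatorname{Re}\lambda\ge-\sigma$ we have $|\zeta-\lambda|\ge\delta\sigma$. After enlarging $C_\Lambda$, we get $|G-\tilde G|\le e^{C_\Lambda\sqrt s}|\lambda/(\Lambda\sigma')|^m$. With (17) and (18),
$$|(G-\tilde G)Q|\le\tfrac14\quad\text{on }\operatorname{Re}\lambda\ge-\sigma.\tag{20}$$

Now set $H_1=Q/(1-\tilde GQ)$. It is strictly proper, because $Q$ and $\tilde GQ$ vanish at infinity. Its degree is at most $\deg Q+\deg\tilde G$, because $1/H_1=1/Q-\tilde G$. This gives the bound on the order, and (20) gives the last assertion of the lemma.

Write $H_1=\pi_1/\pi_0$ with coprime polynomials, $\pi_0$ monic. The parallel realization of $d+H_0+H_1$ has characteristic function $\chi=\pi_0D(1+GH_1)$. Put $h=(1-\tilde GQ)/(\pi_0D)$. By (19), both
$$\pi_0h=(1-\tilde GQ)/D\qquad\text{and}\qquad\pi_1h=Q/D$$
are holomorphic on $\operatorname{Re}\lambda\ge-\sigma$. Since $\pi_0$ and $\pi_1$ are coprime, so is $h$. Now
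$$h\chi=1+(G-\tilde G)Q,$$
so $\chi$ has no zeros in this half-plane, by (20). Passing to a minimal realization only removes a polynomial factor from $\chi$. Lemma 3 completes the proof. ∎

**Lemma 11.** *Let $\delta'=18\delta\log(3/\delta)$. For small $\varepsilon$, there is a passive controller with decay rate at least $s\varepsilon/(1+\delta)$ and order at most*
$$(1+\delta')\frac{3L}{4\operatorname{arcoth}s}.$$

*Proof.* For $0\le y<s$, put
$$\ell(y)=\log B(-\varepsilon y)=\log\frac{s+y}{s-y}.$$
This function is convex, with $\ell(0)=0$, $\ell'\ge2/s$ and $\ell(1)=2\operatorname{arcoth}s$. Choose
$$N=\Big\lceil\frac{(3/2+2\delta)L}{\ell(1)}\Big\rceil,\qquad m=\lceil\delta sL\rceil,\qquad m_j=\Big\lceil\frac{\delta s}{k_j}\Big\rceil.$$
Since $\log\nu\le L/2+C$, for small $\varepsilon$ we have
$$\sum_{j\le\nu}m_j\le\nu+4\delta s(1+\log\nu)\le3\delta sL.$$
Define
$$F_j=1-\Big(\frac{B}{B(\lambda_j)}\Big)^{m_j},\qquad F=\prod_{j\le\nu}F_j,\qquad F_*=\frac{F_1}{\lambda-\lambda_1},$$
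$$Q_0=B^NF_*F^2\sum_{j\le\nu}\frac{t_j}{\lambda-\lambda_j},\qquad t_j=\frac{(1+\lambda_j/\sigma')^m}{\varrho_jB(\lambda_j)^NF_*(\lambda_j)F'(\lambda_j)^2}.$$
Then (19) holds. The only pole of $Q_0$ is $-\sigma'$, and $Q_0$ vanishes at infinity. So $Q_0$ is a polynomial in $B$, of degree at most $N+9\delta sL\le CsL$.

*The coefficients.* For $i\ne j$,
$$m_i|\ell(k_i^2)-\ell(k_j^2)|\ge2\delta|k_i-k_j|\ge\delta|i-j|/2,$$
so $|F_i(\lambda_j)|\ge1-e^{-\delta|i-j|/2}$. Also $|F_j'(\lambda_j)|=m_j\ell'(k_j^2)/\varepsilon\ge2\delta/(\varepsilon k_j)$. Hence
$$|F'(\lambda_j)|\ge\frac c{\varepsilon k_j},\qquad|F_*(\lambda_j)|\ge\frac c{\varepsilon k_j^2}.$$
Next, $\ell(k_1^2)=(1-o(1))\ell(1)$, because $k_1\to1$ and $\ell'(1)\le C\ell(1)$. By convexity, $\ell(k_j^2)\ge(1-o(1))k_j^2\ell(1)$ for all $j$. Together with Lemma 9, this yields
$$\sum_j|t_j|\le C\varepsilon^{-1/2}\sum_jk_j^4\,\varepsilon^{(3/2+2\delta-o(1))k_j^2}\le C\varepsilon^{1+\delta}.$$

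On $\operatorname{Re}\lambda\ge0$ we have $|B|\le1$, $|F_j|\le1+e^{-2\delta k_j}$ and $|\lambda-\lambda_j|\ge c|\lambda+2\varepsilon|$. Therefore
$$|Q|\le|Q_0|\le\frac{C\varepsilon^{1+\delta}}{|\lambda+2\varepsilon|^2}\quad\text{on }\operatorname{Re}\lambda\ge0.\tag{21}$$

*The decay rate.* By (21), $|Q_0|\le e^L$ for $|B|\le1$. The maximum principle then gives $|Q_0|\le e^L|B|^{\deg Q_0}$ for $|B|\ge1$. By (17), $|Q_0|\le e^{C_1sL}$ on $\operatorname{Re}\lambda\ge-\sigma$, where $C_1$ does not depend on $\Lambda$. Fix $\Lambda$ with $\delta\log(\delta\Lambda/2)\ge C_1+1$. Then (18) holds for small $\varepsilon$, and Lemma 10 provides a controller with rate at least $\sigma$.

*Passivity.* By (15) and (21), $|GQ|\le C\varepsilon^\delta$ on $\operatorname{Re}\lambda\ge0$. Hence $|H_1|\le2|Q|$ there. So $H$ has no poles in the closed right half-plane, and
$$\operatorname{Re}H(i\omega)\ge d+\frac{2\eta\varepsilon-C\varepsilon^{1+\delta}}{\omega^2+4\varepsilon^2}>d.$$

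*The order.* It is at most
$$N+9\delta sL+2m+C_\Lambda\sqrt s\le\frac{(3/2+2\delta)L}{\ell(1)}+12\delta sL.$$
The product $s\ell(1)$ decreases in $s$, so it is at most $2\log(3/\delta)$. The stated bound follows. ∎

**Theorem 12.** *As $l_1\to\infty$ with the other physical parameters fixed, (7) holds uniformly in $n\ge0$. If $c_1/c_2$ is irrational, then also $\Sigma_n(l_1)\le\sigma_*$ for all $n$ and $l_1$.*

*Proof.* Since $L=(2+o(1))\log l_1$, the inequalities (14) allow us to replace $3\log l_1/(2n)$ by $3L/(4n)$ in (7). Lemma 8 gives the upper bound, and Lemma 6 gives the last statement.

For the lower bound, take $\sigma_1=\sigma_*/(1+\delta)$ and
$$s=\min\Big\{\coth\frac{3(1+\delta')L}{4n},\ \frac{\sigma_1}\varepsilon\Big\}.$$
If $s\ge1+\delta$, Lemma 11 gives $\Sigma_n\ge s\varepsilon/(1+\delta)$. If $s<1+\delta$, Theorem 5 gives $\Sigma_n\ge(1-o(1))s\varepsilon/(1+\delta)$. Now use (14), and let first $\varepsilon\to0$ and then $\delta\to0$. ∎

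*Remark 1.* The proof of Lemma 8 uses only that $h_0$ and $h_1$ have nonnegative coefficients. So (7) also holds for the larger class of stable minimum-phase controllers. It holds as well for the smaller class with $\operatorname{Re}H(i\omega)\ge d$, which contains the controllers constructed above.

## 5. Controller Order with and without Passivity

**Theorem 13.** *Fix $\sigma\in(0,\sigma_*)$. Let $n_{\rm pass}$ be the least order of a passive controller with decay rate at least $\sigma$. Let $n_{\rm all}$ be the least order of any controller (4) with this property. As $l_1\to\infty$,*
$$n_{\rm pass}=(1+o(1))\frac{3\sigma}{2\kappa\pi^2}\,l_1^2\log l_1,\qquad\frac{l_1}{4\pi}\sqrt{\frac\sigma\kappa}-\frac54\le n_{\rm all}\le Cl_1.$$

*Proof.* If $n\sim3t\sigma\log l_1/(2\varepsilon)$ with $t>0$ fixed, the right side of (7) tends to $\min\{t\sigma,\sigma_*\}$. Taking $t<1$ and $t>1$ gives the formula for $n_{\rm pass}$.

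For any controller of order $n$, the coefficient of $\varphi$ in $\chi$ is
$$\chi_0=\det\big(\operatorname{diag}(1,h_0)\cosh\lambda T+\operatorname{diag}(\xi/\rho,h_1/\mu)\,S^{-1}\sinh\lambda T\big).$$
Multiply this matrix on the right by a rotation that diagonalizes $T$. This shows that $\chi_0$ is a combination of the four functions $e^{\lambda(\pm\tau_1\pm\tau_2)}$, with real polynomial coefficients of degree at most $n$. It is not identically zero, by Lemma 1. By repeated use of Rolle's theorem, it has at most $4n+3$ real zeros.

Now $\chi(-\varepsilon j^2)=(-1)^j\chi_0(-\varepsilon j^2)$ for integers $j\ge1$. If $\chi$ had no zero in $[-(4n+5)^2\varepsilon,-\varepsilon]$, then $\chi_0$ would change sign $4n+4$ times. So the decay rate is at most $(4n+5)^2\varepsilon$, which gives the lower bound for $n_{\rm all}$.

For the upper bound, choose $\delta$ and $\sigma_1$ with $(1+\delta)\sigma\le\sigma_1<\sigma_*$. Use the setting of Section 4 with $s=(1+\delta)\sigma/\varepsilon$, so that $\sqrt s\le Cl_1$. This time take
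$$F=\prod_{j\le\nu}\frac{\lambda-\lambda_j}{\lambda+\sigma'},\qquad Q_0=F^2\sum_{j\le\nu}\frac{(1+\lambda_j/\sigma')^m}{\varrho_jF'(\lambda_j)^2(\lambda-\lambda_j)}.$$
Then (19) holds and $\deg Q_0\le2\nu\le Cl_1$. From $|\lambda_i-\lambda_j|\ge\varepsilon|i-j|(i+j)/16$ we get
$$\sigma'|F'(\lambda_j)|\ge\frac{((\nu-1)!)^2}{(32s)^{\nu-1}}\ge e^{-2\sqrt{32s}}.$$
Each factor of $F$ is bounded by a constant on $\operatorname{Re}\lambda\ge-\sigma$. So $|Q_0|\le e^{Cl_1}$ there, uniformly in $m$. Hence (18) holds with $\Lambda=4/\delta$ and $m=\lceil C'l_1\rceil$ for a large constant $C'$. Lemma 10 gives $n_{\rm all}\le Cl_1$. ∎

## 6. Conclusion & Future Work

For long rods, the hybrid design of [4] can decay much faster than the static one. Static feedback is asymptotically limited to the thermal rate $\kappa\pi^2/l_1^2$. A passive circuit reaches any fixed rate below $\sigma_*$, although it senses only the current at the far end of the beam. Formula (7) describes the whole transition between these two regimes.

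The results concern the exponent only. We do not estimate the constant in $E(t)\le Ce^{-2\sigma t}E(0)$, which depends on $l_1$, and our controllers use the exact material parameters. It would be useful to find the best rate when this constant is bounded or the parameters are uncertain. Two other cases remain open: rates above $\sigma_*$ for rational speed ratios, and designs in which the mechanical feedback is also dynamic.
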